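# Recall and Belief Are the Only Obstructions: A Converse for Attention versus State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Known separations between attention and state-space models (SSMs) exhibit particular tasks, usually forms of recall, on which a small state fails. They leave open what else could force a large state. We prove a converse. For every data distribution and every predictor, attention included, some recurrent predictor has the same cumulative Bayes regret up to $o(1)$ and uses $O(A(B+\log T))$ bits of state. Here $A$ is the size of the largest table that the predictor recalls with inverse-polynomial margin, $B$ is the information that the past carries about the future, and $T$ is the horizon. The product $AB$ is necessary. For order-invariant in-context learners, the recurrent predictor can be a scalar-gated SSM with $\log T$ layers of this size. For next-token prediction, we determine the optimal state size up to an additive logarithm, in terms of the information that independent continuations reveal about the past.

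## 1 Introduction

A Transformer can revisit any token in its context, while an SSM sees the past only through its state. Arda, Cayci and Eryilmaz (2026) organize this comparison around three capabilities: evidence assembly, belief maintenance, and addressing. They price each capability on a routed regression task and find an exponential gap at content addressing.

Such analyses run from a capability to its cost on a chosen task. They do not say whether the list of capabilities is complete, or how much state a new task needs. Experiments attribute most of attention's advantage to recall (Arora et al., 2023), but to our knowledge no theorem excludes other causes.

**Contributions.** We answer both questions for arbitrary sequence distributions.

- **Completeness: a large state implies recall or a large belief.** Every predictor has a recurrent counterpart whose state is at most its addressing dimension times the task's belief size, up to a logarithmic term (Theorem 1). This holds at every regret level. Evidence assembly appears as addressing with margin about $1/T$.
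- **Architecture: linear recurrences suffice for in-context learning.** For order-invariant predictors, the counterpart can be a depth-$D$ SSM at the cost of a factor $DT^{1/D}$ (Theorem 2).
- **State size: memory equals recall information.** Compressions of the past, designed separately for each time, can be merged into one recurrent model, and their squared errors only add (Theorem 3). This gives a formula for the optimal state size in next-token prediction (Theorem 4).

**Related work.** Jelassi et al. (2024), Wen et al. (2024), Zhou (2026) and Arda et al. prove that recall requires state. We prove the opposite implication.

The closest results concern one-way communication. For independent inputs, its cost is the VC dimension (Kremer, Nisan and Ron, 1999). For dependent inputs, Jain and Zhang (2009) bound it by dimension times mutual information, and Bottesch, Gavinsky and Klauck (2015) show that the product is needed. The form of Theorem 1 comes from this work. Those bounds treat a single cut of the stream. Woodruff and Yang (2019) pass to many cuts for independent inputs. Learning tasks are dependent, and there protocols for separate cuts cannot simply be chained (Proposition 1).

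For dependent streams, predictive information (Bialek et al., 2001) is a lower bound on state size (Shalizi and Crutchfield, 2001; Chen et al., 2025). Sharan et al. (2018) give a general upper bound, with memory linear in the inverse accuracy. In Theorem 1 the accuracy enters only through a logarithm and the margin. Other recent studies of recurrent memory include Feng and Meng (2026) and Jenkinson Alvarez (2026). Proof techniques are credited where they are used.

## 2 Setup

Logarithms are binary, $C$ denotes absolute constants, $T\ge2$, and $0<\varepsilon\le1/2$.

**Data-generating process.** A task is any law $P$ of tokens $z_t=(x_t,y_t)$, $t\le T$. Inputs lie in standard Borel spaces and labels lie in $[-1,1]$. Any routing between inputs and labels is allowed. An *in-context task* is one whose tokens are iid given a latent $\theta$, with density $p_\theta$.

**Bayes regret.** A predictor is a measurable map $g_t=g(z_{1:t-1},x_t)\in[-1,1]$. With $g_t^{\rm Bayes}=\mathbb E[y_t\mid z_{1:t-1},x_t]$,
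$$\mathrm{Reg}_T(g)=\sum_{t\le T}\mathbb E\big[(g_t-y_t)^2-(g_t^{\rm Bayes}-y_t)^2\big].$$

**Addressing dimension.** Fix an interval $J=\{a+1,\dots,b\}$ with $b<T$. A *key* is a tuple $w=(z_{1:a},\,z_{b+1:s-1},\,x_s)$ with $b<s\le T$. Write $g(u,w)$ for the prediction at step $s$ when the block $u$ fills the positions $J$.

We say that $g$ *recalls $R$ bits from $J$ with margin $\gamma$* if there are keys $w_1,\dots,w_R$ and thresholds $c_1,\dots,c_R$ such that every table $\sigma\in\{\pm1\}^R$ is encoded by some block $u_\sigma$:
$$\sigma_j\big(g(u_\sigma,w_j)-c_j\big)\ge\gamma\qquad\text{for all }j\le R .$$
This is error-free associative recall, or equivalently $\gamma$-shattering. The *addressing dimension* $A_\gamma(g)$ is the largest such $R$ over prefixes $J$. Let $\bar A_\gamma(g)$ be the largest over all intervals.

If $g$ is invariant under permutations of past tokens, then $\bar A_\gamma(g)=A_\gamma(g)$, because the first part of each key can be moved behind the block.

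**Belief size.** Let $\Lambda_J$ be the density of $P$ with respect to the product $P_J\otimes P_{J^c}$ of its marginals, set to $\infty$ on the singular part. The *belief size* $B_\varepsilon$ is the least $B\ge0$ with
$$P\Big(\max_{J\text{ prefix}}\Lambda_J>2^{B}\Big)\le\varepsilon .$$
It bounds the log-loss caused by forgetting the past once. Define $\bar B_\varepsilon\ge B_\varepsilon$ in the same way with all intervals. For in-context tasks, both are controlled by what the data reveal about $\theta$.

**Lemma 1 (Belief size of in-context tasks).** Let $p(z)$ be the marginal density of the stream. If $\log(p_\theta(z)/p(z))\le b$ with probability at least $1-\varepsilon/2$, then $\bar B_\varepsilon\le b+2\log(4T^2/\varepsilon)$.

For unrouted Gaussian regression in dimension $p$, this gives $\bar B_\varepsilon=O(p\log(T/\varepsilon))$.

### 2.1 Architecture classes

**Attention.** We place no restriction on the predictor being replaced. It may be a Transformer of any depth, width and precision.

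**Recurrent predictors $\mathcal F_{\rm rec}(S)$.** The state takes at most $2^S$ values, and
$$h_t=U_t(h_{t-1},z_t),\qquad g_{t+1}=O_t(h_t,x_{t+1}).$$

**State-space models $\mathcal F_{\rm SSM}(D,S)$.** With $e_t^{(0)}=z_t$, layers $r=1,\dots,D$ compute
$$h_t^{(r)}=\alpha_t^{(r)}h_{t-1}^{(r)}+u_t^{(r)}\big(e_t^{(r-1)}\big),\qquad e_t^{(r)}=o_t^{(r)}\big(e_t^{(r-1)},h_t^{(r)}\big).$$
The prediction is $g_{t+1}=O_t(h_t^{(1)},\dots,h_t^{(D)},x_{t+1})$. The scalar gates $\alpha_t^{(r)}\in\{0,1\}$ depend only on position. The states are binary vectors with at most $S$ coordinates in total, so $\mathcal F_{\rm SSM}(D,S)\subseteq\mathcal F_{\rm rec}(S)$.

**Remark 1 (Scope).** The tokenwise maps are arbitrary and may depend on the position and on $P$. Our results concern state size. They do not bound parameter count or training cost.

## 3 Case 1: predicting labels

A predictor that recalls $R$ bits from a prefix needs $R$ bits of state, because the $2^R$ prefixes must reach distinct states. Our main theorem is the converse.

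**Theorem 1 (Completeness).** Suppose $B_\varepsilon<\infty$, and put
$$\ell=B_\varepsilon+\log\frac{64T^2}{\varepsilon},\qquad \gamma=\frac{\varepsilon}{16\,T\log\ell}.$$
For every predictor $g$ there is $\tilde g\in\mathcal F_{\rm rec}\big(C\,A_\gamma(g)\,\ell\big)$ with
$$P\Big(\max_{t\le T}|\tilde g_t-g_t|>\varepsilon\Big)\le2\varepsilon,\qquad \mathrm{Reg}_T(\tilde g)\le\mathrm{Reg}_T(g)+12\varepsilon T .$$

Take $\varepsilon=T^{-2}$. Let $S(\rho)$ be the least state size of a recurrent predictor with regret at most $\rho$. Let $A(\rho)$ be the least $A_\gamma(g)$ among predictors of *any* architecture with regret at most $\rho$. The two directions combine as follows.

**Corollary 1 (Memory at every regret level).** For every task and every $\rho\ge0$,
$$A(\rho)\le S(\rho),\qquad S(\rho+12/T)\le C\,A(\rho)\,(B_\varepsilon+\log T).$$

The recurrence in Theorem 1 is nonlinear. Depth can replace that nonlinearity.

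**Theorem 2 (SSM realization).** Define $\ell$ and $\gamma$ with $\bar B_\varepsilon$ in place of $B_\varepsilon$. For every $g$ and $D\ge1$, the conclusions of Theorem 1 hold with
$$\tilde g\in\mathcal F_{\rm SSM}\big(D,\;C\,D\,T^{1/D}\,\bar A_\gamma(g)\,\ell\big).$$

With $D=\lceil\log T\rceil$, the overhead is $O(\log T)$. The next result shows that the product and the small margin are both needed.

**Proposition 1 (Sharpness pair).**

(a) Let $b\ge100$ and $1\le R\le2^{b/4}$ be integers. There is a task with $T=3$ and $B_\varepsilon\le b$, and a zero-regret predictor with $A_\gamma\le R$ for every $\gamma>0$. Every recurrent predictor with $S\le Rb/100$ has regret at least $1/5$ on this task.

(b) Let $T=2n+1$ and $R\ge1$. There is a task with $B_\varepsilon\le2$, and a zero-regret predictor with $A_\gamma\le1$ for every $\gamma>1/n$. Every recurrent predictor with $S\le R/(16T^2)$ has regret at least $1/2$ on this task.

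In (a) with $R=1$, each cut alone poses an equality test, which a constant-length hash solves with small constant error. Yet the stream needs $\Omega(b)$ bits. This is why single-cut protocols do not imply Theorem 1.

The theorem also converts lower bounds on bits into lower bounds on real coordinates. Consider the affine-gated class $\mathcal F^{\rm aff}_{\rm SSM}$ of Arda et al., with outputs clipped to $[-1,1]$.

**Corollary 2 (Real-valued states).** Let $g$ be a depth-$D$ model in that class, with arbitrary real weights and regret $\rho$. Let $n$ count the coordinates of its recurrent states, its convolution buffers and one token. On every task,
$$S(\rho+12/T)\le C\,nD\log T\,(B_\varepsilon+\log T).$$

**Architectural lessons.** Suppose attention reaches a regret that no $S$-bit recurrence comes within $12/T$ of matching. Then that same attention model, with its weights unchanged, performs error-free recall of $\Omega(S/(B_\varepsilon+\log T))$ bits. No further capability is needed to explain the gap.

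The task in Proposition 1(b) averages $n$ routed evidence atoms, and each atom moves the prediction by $1/n$. Evidence assembly is therefore invisible to recall tests with constant margin. Theorem 1 shows that tests with margin near $\varepsilon/T$ capture it.

## 4 Case 2: predicting every token

Case 1 leaves a factor $B_\varepsilon$, and its tables may use unlikely histories. When the model predicts whole tokens, both limitations can be removed.

Let the alphabet $\mathcal Z$ be finite. An *$S$-bit model* is a law $Q(z)=\prod_tQ_t(z_t\mid h_{t-1})$, where the state evolves as in $\mathcal F_{\rm rec}(S)$. We measure error by the Hellinger distance
$$d(P,Q)^2=1-\sum_z\sqrt{P(z)Q(z)} .$$
Let $S^*(\delta)$ be the least $S$ for which some $S$-bit model has $d(P,Q)\le\delta$. Write $P_u$ for the law of the remaining tokens given a history $u$.

**Theorem 3 (Compression errors add).** For each $t<T$, partition $\mathcal Z^t$ into at most $2^S$ cells. Draw $u$ from $P$, redraw $u'$ from $P$ conditioned on the cell of $u$, and put $\delta_t=\mathbb E\,d(P_u,P_{u'})^2$. Then some $S$-bit model satisfies
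$$d(P,Q)^2\le2\sum_{t<T}\delta_t .$$

The partitions at different times need not be compatible.

**Recall information.** Draw a history $u$ of length $t$, followed by $k$ independent continuations $F=(F_1,\dots,F_k)$ from $P_u$. Let $\bar P$ be the marginal law of $F$, and put
$$\iota_t=\log\frac{P_u^{\otimes k}(F)}{\bar P(F)} .$$
The *recall information* $R_k(P)$ is the least integer $r\ge0$ with $\Pr(\iota_t>r)\le1/k$ for all $t<T$. It measures how much of the past can be read back by sampling $k$ futures. Its smoothed version is
$$R_k^\delta(P)=\min\{R_k(G):d(P,G)\le\delta\}.$$

**Theorem 4 (Memory equals recall information).** Let $k\ge2$, $\delta\ge0$, $r=R_k^\delta(P)$ and $\beta=(r+\log k)/k$.

(a) $S^*(\delta)\ge r-\log(16k)$. Also, $S^*\big(\tfrac1{8k}\big)\ge R_k(P)-\log(16k)$.

(b) $S^*\big(\delta+\sqrt{40T\beta}\big)\le r+\log(4k)$.

(c) If $P$ is exchangeable and $\delta=0$, then for every $D$ some predictor in $\mathcal F_{\rm SSM}\big(D,\,2DT^{1/D}(r+\log 4k)\big)$ has regret at most $51\,T^2\sqrt\beta$.

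Part (a), applied to the model that stores everything, gives $r\le T\log|\mathcal Z|+\log(16k)$. Hence a value of $k$ polynomial in $T\log|\mathcal Z|$ makes the error terms inverse polynomial. The two bounds then differ by $O(\log k)$ bits.

**Architectural lessons.** A single continuation, which defines predictive information, can miss almost all of the required state. A random $R$-bit table followed by one random query and its answer has $B_\varepsilon\le1$, but $R_k\ge R$ once $k>R\ln(2R)$. Polynomially many continuations miss nothing.

Parts (a) and (c) also compare recurrent architectures. On any in-context task, a logarithmic-depth SSM attains vanishing regret with $O(\log T)$ times the state of the best near-exact nonlinear recurrence, up to an additive polylogarithm.

## 5 Conclusion

Addressing and belief maintenance together account for every large recurrent state, and recall information measures that state for next-token prediction. Our constructions use unrestricted tokenwise maps, and finding conditions under which small networks compute them is open. Corollary 2 does not cover sigmoid gates in every layer, the case that Arda et al. also leave open.

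## Appendix

**Guide to the proofs.** Lemma 2 covers all blocks by a few representatives. Lemma 3 substitutes representatives repeatedly along a dependent stream and gives Theorem 1. Lemma 4 performs the substitutions with an SSM and gives Theorem 2. Appendix B uses only Lemma 4 from Appendix A.

## A Case 1: proofs

### A.1 Proof of Lemma 1

Conditional independence gives
$$\Lambda_J=\frac{p_\theta(z)}{p(z)}\cdot\frac{p(z_{J^c}\mid z_J)}{p_\theta(z_{J^c})}\cdot\frac{p(z_J\mid z_{J^c})}{p_\theta(z_J)} .$$
Each of the last two factors has expectation at most $1$. There are at most $T^2$ intervals. By Markov's inequality, all these factors are at most $4T^2/\varepsilon$ except with probability $\varepsilon/2$. ∎

### A.2 A covering lemma

We need a cover whose exceptional set has measure about $2^{-B}$, at a cost linear in $B$. The argument follows Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006), who build on Alon et al. (1997). Its tail estimate is also that of Indyk (2001).

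**Lemma 2 (Covering).** Let $\mathcal G$ be a family of measurable functions from a probability space $(W,\nu)$ to $[-1,1]$ that $\gamma$-shatters at most $A$ points. Let $\gamma,\tau\in(0,1/2]$, $L=\lceil\log\log(32/\tau)\rceil$ and $\kappa=4(L+1)$. There is a subfamily of size at most $(\gamma\tau)^{-CA}$ such that every $f\in\mathcal G$ has a member $f_0$ with
$$\nu(|f-f_0|>\kappa\gamma)\le\tau .$$

*Proof.* Call $f,f'$ *far* if $\nu(|f-f'|>\kappa\gamma)>\tau$. A maximal pairwise far family is a cover. So it suffices to bound the size $N\ge2$ of a finite pairwise far family.

*Step 1: sampling.* Draw $n=\lceil16\ln N/\tau\rceil$ points $w_i$ from $\nu$. By Chernoff's bound, a given pair differs by more than $\kappa\gamma$ at more than $\tau n/2$ indices, except with probability $e^{-\tau n/8}\le N^{-2}$. Fix a sample for which this holds for all pairs.

*Step 2: splitting.* Let $\mathcal E$ be a subfamily with at least two members. We claim that there are an index $i$ and an odd multiple $c$ of $\gamma$ such that
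$$\mathcal E_+=\{f\in\mathcal E:f(w_i)\ge c+\gamma\},\qquad \mathcal E_-=\{f\in\mathcal E:f(w_i)\le c-\gamma\}$$
are nonempty and satisfy $\sqrt{|\mathcal E_+|}+\sqrt{|\mathcal E_-|}\ge\sqrt{|\mathcal E|}$.

Suppose not, and fix $i$. Let $m_i$ be a median of $f(w_i)$ over $\mathcal E$, and let $a(v)$ be the fraction of $\mathcal E$ with $f(w_i)\ge v$. Let $v_0$ be the least point of $2\gamma\mathbb Z$ strictly above $m_i$, so that $a(v_0)\le1/2$.

For a point $v\ge v_0$ of $2\gamma\mathbb Z$, take $c=v+\gamma$. Then $\mathcal E_-$ has fraction at least $1-a(v)>0$. Since the claim fails,
$$\sqrt{a(v+2\gamma)}\le1-\sqrt{1-a(v)}\le a(v).$$
Iterating gives $a(v_0+2L\gamma)\le2^{-2^L}\le\tau/32$. The lower tail is symmetric.

Thus, for each $i$, at most a fraction $\tau/16$ of $\mathcal E$ has $|f(w_i)-m_i|\ge\kappa\gamma/2$. By Markov's inequality, at least $\frac34|\mathcal E|>1$ members have at most $\tau n/4$ such indices. Two of these members contradict Step 1. This proves the claim.

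*Step 3: counting.* Let $s(\mathcal E)$ count the pairs $(I,(c_j)_{j\in I})$ that $\mathcal E$ shatters with margin $\gamma$. Here $I\subseteq[n]$ may be empty and each $c_j$ is an odd multiple of $\gamma$.

A pair shattered by both $\mathcal E_+$ and $\mathcal E_-$ cannot contain $i$, since its threshold at $i$ would be both above and below $c$. Adjoining $(i,c)$ to it gives a pair shattered by $\mathcal E$ and by neither part. Therefore $s(\mathcal E)\ge s(\mathcal E_+)+s(\mathcal E_-)$. Singletons have $s=1$, so induction gives $s(\mathcal E)\ge\sqrt{|\mathcal E|}$. At most $2/\gamma$ thresholds are usable, and hence
$$\sqrt N\le\sum_{j\le A}\binom nj(2/\gamma)^j .$$

This excludes $A=0$. If $\ln N\le A$, we are done. Otherwise $n\ge A$, and the sum is at most $(2en/(\gamma A))^A$. Since $n\le17\ln N/\tau$, the ratio $\xi=\ln N/A$ satisfies $\xi\le2\ln(34e\,\xi/(\gamma\tau))$. It follows that $\xi\le C\ln(1/(\gamma\tau))$. ∎

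### A.3 Proof of Theorem 1

Let $J_1,\dots,J_m\subseteq[T-1]$ be distinct intervals with $m\le2T$, any two of them nested or disjoint. Sort them by right endpoint, with shorter intervals first among ties.

Given maps $\pi_i$ from blocks on $J_i$ to blocks on $J_i$, put $z^{(0)}=z$. Obtain $z^{(i)}$ from $z^{(i-1)}$ by applying $\pi_i$ on $J_i$. Let $i(s)$ be the number of intervals that end before step $s$, and define
$$\tilde g_s=g\big(z^{(i(s))}_{1:s-1},x_s\big).$$

**Lemma 3 (Successive replacement).** Suppose $P(\max_i\Lambda_{J_i}>2^B)\le\varepsilon$, and define $\ell$ and $\gamma$ from $B$ as in Theorem 1. Suppose $g$ recalls at most $A$ bits with margin $\gamma$ from each $J_i$. Then there are measurable maps $\pi_i$, each with at most $2^{CA\ell}$ values, such that
$$P\Big(\max_s|\tilde g_s-g_s|>\varepsilon\Big)\le2\varepsilon .$$

*Proof.* Put $\tau=\varepsilon2^{-B}/(2T^2)$. Then $\log(32/\tau)=\ell$, so the constant in Lemma 2 satisfies $\kappa\le8\log\ell$. Also $\log(1/(\gamma\tau))\le C\ell$.

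We choose the maps in order. Each earlier interval lies inside $J_i$ or is disjoint from it. So the block $u$ of $z^{(i-1)}$ on $J_i$ is a function of $z_{J_i}$, and the rest of $z^{(i-1)}$ is a function of $z_{J_i^c}$.

For each step $s$ after $J_i$, let $w_s$ be the corresponding key read from $z^{(i-1)}$. Let $\nu_i$ be the law of $w_s$ when $z\sim P$ and $s$ is uniform. Apply Lemma 2 to $\nu_i$ and the functions $g(u,\cdot)$, where $u$ ranges over *all* blocks. Let $\pi_i(u)$ be the first representative with
$$\nu_i\big\{w:|g(u,w)-g(\pi_i(u),w)|>\kappa\gamma\big\}\le\tau .$$
This map is measurable by Fubini's theorem.

Let $E_i$ be the event that $|g(u,w_s)-g(\pi_i(u),w_s)|>\kappa\gamma$ for some $s$. Under $P_{J_i}\otimes P_{J_i^c}$, the block is independent of the keys, so $E_i$ has probability at most $T\tau$. Changing measure gives
$$P\big(E_i\cap\{\Lambda_{J_i}\le2^B\}\big)\le2^BT\tau=\frac{\varepsilon}{2T}.$$

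Hence no $E_i$ occurs, except with probability $2\varepsilon$. In that case each replacement moves each later prediction by at most $\kappa\gamma$. Summing over replacements gives $|\tilde g_s-g_s|\le2T\kappa\gamma\le\varepsilon$. ∎

To prove Theorem 1, take $J_t=\{1,\dots,t\}$ for $t<T$. The state $h_t=z^{(t)}_{1:t}$ takes at most $2^{CA\ell}$ values and obeys $h_t=\pi_t(h_{t-1}z_t)$. Therefore $\tilde g$ is recurrent.

At each step, the two squared losses differ by at most $4\varepsilon$ on the good event and by at most $4$ elsewhere. The regret thus increases by at most $12\varepsilon T$. ∎

### A.4 Proof of Theorem 2

We use the merge-and-reduce scheme of Bentley and Saxe (1980). Feldman et al. (2010) use merging in a similar way for order-invariant streaming algorithms.

Put $f=\lceil T^{1/D}\rceil\ge2$. An *aligned block* is an interval $\{jf^{r-1}+1,\dots,(j+1)f^{r-1}\}\subseteq[T-1]$ with $1\le r\le D$. There are at most $2T$ aligned blocks, and any two are nested or disjoint.

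**Lemma 4 (SSM implementation).** Suppose the replacement map of each aligned block has at most $2^S$ values, with $S$ an integer. Then $\tilde g\in\mathcal F_{\rm SSM}(D,DfS)$.

*Proof.* Encode each representative by $S$ bits, and give each layer $f$ slots of $S$ bits.

When $t=(j+1)f^{r-1}$, layer $r$ receives the code of the block of length $f^{r-1}$ that ends at $t$. Layer 1 computes this code from $z_t$. The layer writes the code into slot $j\bmod f$, with gate $0$ if this is slot $0$ and gate $1$ otherwise. At all other times its gate is $1$ and its write is zero.

When $f^r$ divides $t$, the $f$ slots hold the children of the block of length $f^r$ that ends at $t$. The output map decodes them, applies that block's replacement map, and passes the new code to layer $r+1$. This never happens for $r=D$, because $t<T\le f^D$.

Write $t=\sum_ra_rf^{r-1}$ in base $f$. The first $a_r$ slots of layer $r$, taken over all $r$, hold the maximal aligned blocks of $\{1,\dots,t\}$. They determine $z^{(i(t+1))}_{1:t}$, so the readout can compute $\tilde g_{t+1}$. ∎

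Lemmas 3 and 4, applied to the aligned blocks, prove Theorem 2. ∎

### A.5 Proof of Proposition 1

In both tasks, all labels except $y_T$ are zero, and the predictor outputs zero before step $T$.

**Part (a).** Put $N=2^b$. Let $x_1=v$ be uniform on $[N]^R$. Let $x_2=(q,\varpi)$ consist of a uniform index $q\in[R]$ and a uniform permutation $\varpi$ of $[N]$. With probability $1/2$ put $x_3=\varpi(v_q)$, and otherwise draw $x_3$ uniformly. The label and the prediction are both $\mathbf 1\{x_3=\varpi(v_q)\}$.

Direct computation gives $\Lambda\le N$ at both cuts. At the first cut, a key tests whether one entry $v_q$ equals a given value. Two keys with the same $q$ cannot be shattered. The same argument allows only one key at the second cut. So $A_\gamma\le R$.

Now let $S\le Rb/100$, and let $\mu$ be the law of $v_q$ given $(h_1,q)$. Independence of the entries gives $H(v_q\mid h_1,q)\ge0.99b$. Call a value *heavy* if its $\mu$-mass exceeds $N^{-1/2}$, and let $\eta$ be the probability that $v_q$ is heavy. There are at most $\sqrt N$ heavy values, so
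$$0.99b\le1+\eta b/2+(1-\eta)b .$$
Hence $\eta\le0.04$.

Let $O_h:[N]\to[-1,1]$ be the last readout in state $h$, and let $\bar O_h$ be its mean. Then
$$\alpha:=\mathbb E\big[O_{h_2}(\varpi(v_q))-\bar O_{h_2}\big]\le2\eta+\mathbb E\max_h\sum_{a\text{ not heavy}}\mu(a)\big(O_h(\varpi(a))-\bar O_h\big).$$
The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). So, given $\mu$, each sum obeys Hoeffding's moment bound with variance proxy $\sum_{a\text{ not heavy}}\mu(a)^2\le N^{-1/2}$. The expected maximum is at most $(2SN^{-1/2})^{1/2}<0.01$. Thus $\alpha\le0.09$.

Applying Jensen's inequality to each of the two ways of drawing $x_3$ shows that the loss is at least $(1-1/N-\alpha)^2/4\ge1/5$. The Bayes loss is zero.

**Part (b).** Let $\theta$ be a uniform sign. For $j\le n$, let $x_{2j-1}=v^j$ be uniform on $\{\pm1\}^R$. Let $x_{2j}=(q_j,s_j)$, with $q_j$ uniform and $s_j=\theta v^j_{q_j}$. Let $x_T$ be constant and $y_T=\theta$. The predictor $g_T=\frac1n\sum_js_jv^j_{q_j}$ has zero loss.

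At any cut, the past changes the probabilities of at most two uniform signs in the future, namely $\theta$ and one $s_j$. So $\Lambda\le4$.

Keys that end before step $T$ give constant predictions. For the other keys, $g(u,w)=a(u)+a'(w)+e(u,w)$ with $|e|\le1/n$. So $g(u,w_1)-g(u,w_2)$ varies by at most $4/n$ as $u$ varies. Shattering two keys needs a variation of $4\gamma$. Hence $A_\gamma\le1$ for $\gamma>1/n$.

For the lower bound, replace $s_1,\dots,s_n$ by independent uniform signs, one at a time. In every hybrid, Pinsker's inequality and independence of the entries give
$$\sum_q\mathbb E\big[\mathbb E[v^j_q\mid h_{2j-1},\theta]^2\big]\le2S .$$
So replacement $j$ moves the law of $(\theta,h_{2j-1},x_{2j})$ by at most $\sqrt{S/R}$ in total variation. The same bound then holds for $(\theta,h_{T-1})$. After all replacements the state is independent of $\theta$. The original loss is therefore at least $1-4n\sqrt{S/R}\ge1/2$. ∎

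### A.6 Proof of Corollary 2

Fix a cut and a key. The unclipped prediction is a polynomial in the $n$ coordinates carried across the cut. In this class, transitions have degree at most $3$ in the convolved input, writes are quadratic, and reads are bilinear.

If a layer's inputs have degree at most $m\ge1$, its states have degree at most $1+3mT$ and its outputs at most $5mT$. The prediction thus has degree at most $\Delta=(5T)^D$.

By Warren (1968), $R\ge n$ polynomials of degree at most $\Delta$ in $n$ variables have at most $(4e\Delta R/n)^n$ strict sign patterns. Recalling $R$ bits needs $2^R$ patterns, and clipping creates none. So $A_\gamma(g)\le CnD\log T$, and Theorem 1 applies. ∎

## B Case 2: proofs

### B.1 Proof of Theorem 3

We express the affinity of a random recurrent model as a product of orthogonal projections. The final estimate is the one behind the quantum union bound (Gao, 2015). Verstraete and Cirac (2006) prove an analogous result for low-rank truncations.

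*The model.* Merge null cells into others, so that every cell has positive mass. For each time $t$ and cell $c$, independently draw a representative $u_{t,c}\sim P(\cdot\mid c)$. The state is a cell. In state $c$ at time $t$, the model predicts with $P(\cdot\mid u_{t,c})$. On reading $z$, it moves to the cell of $u_{t,c}z$. At time $0$ the representative is the empty history.

*The affinity.* For $u\in\mathcal Z^t$ and $w\in\mathcal Z^{T-t}$, let $V_t(u,w)$ be the expected square root of the probability that the model assigns to $w$ when started in the cell $c$ of $u$. Then $V_T=1$. Independence across times gives
$$V_t(u,zw)=\sum_{u'\in c}\frac{P(u')}{P(c)}\sqrt{P(z\mid u')}\;V_{t+1}(u'z,w).$$

Put $\varphi_t(uw)=\sqrt{P(u)}\,V_t(u,w)$, a vector in $\ell^2(\mathcal Z^T)$. The recursion becomes $\varphi_t=K_t\varphi_{t+1}$, where
$$(K_t\varphi)(uw)=\sum_{u'\in c}\frac{\sqrt{P(u)P(u')}}{P(c)}\,\varphi(u'w).$$
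The operator $K_t$ is an orthogonal projection. On the first $t$ tokens it projects onto the span of the orthonormal vectors $\sqrt{P(\cdot\mid c)}$.

With $\psi=\sqrt P$, we have $\varphi_T=\psi$ and $\varphi_1=\mathbb E\sqrt Q$. Moreover,
$$\|\psi-K_t\psi\|^2=1-\langle\psi,K_t\psi\rangle=\delta_t .$$

*Adding the errors.* Let $e=\mathbb E\,d(P,Q)^2=1-\langle\psi,\varphi_1\rangle$ and $\zeta_t=(I-K_t)\varphi_{t+1}$. By Pythagoras and $\|\varphi_1\|\ge1-e$,
$$\sum_t\|\zeta_t\|^2=1-\|\varphi_1\|^2\le2e .$$
Since $\sum_t\zeta_t=\psi-\varphi_1$,
$$e=\sum_t\langle(I-K_t)\psi,\zeta_t\rangle\le\Big(\sum_t\delta_t\Big)^{1/2}\sqrt{2e}.$$
Hence $e\le2\sum_t\delta_t$. Some choice of representatives does at least as well as the average. ∎

### B.2 Proof of Theorem 4

**Part (a).** Let $Q$ be an $S$-bit model with $d(P,Q)\le\frac1{8k}$, and fix $t$. Let $Q_h$ be its law for the future from state $h$, and write $h=h(u)$.

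Let $Q'$ draw $u$ from $P$ and the future from $Q_h$. Then $d(Q,Q')$ equals the distance between the two laws of $u$, which is at most $d(P,Q)$. The triangle inequality gives
$$\mathbb E\,d(P_u,Q_h)^2=d(P,Q')^2\le\frac1{16k^2}.$$

Squared Hellinger distance is subadditive over products. Also $p\le4(\sqrt p-\sqrt q)^2$ whenever $p>4q$. Therefore
$$\Pr\big(P_u^{\otimes k}(F)>4Q_h^{\otimes k}(F)\big)\le8k\cdot\frac1{16k^2}=\frac1{2k}.$$

The ratio $\sum_{h'}Q_{h'}^{\otimes k}(F)/\bar P(F)$ has mean at most $2^S$. So it exceeds $2k\cdot2^S$ with probability at most $\frac1{2k}$. Outside these two events, $\iota_t\le S+\log(8k)$. Rounding up gives $R_k(P)\le S+\log(16k)$, which is the second claim.

For the first claim, let $Q$ attain $S^*(\delta)$ and apply the second claim with $Q$ in place of $P$. ∎

The upper bounds use the following lemma. It is a high-probability form of the link between information and Hellinger entropy due to Haussler and Opper (1997). Its proof uses a posterior replica, a device also used for memory bounds by OpenAI (2026).

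**Lemma 5 (Partitions from recall information).** Let $r=R_k(P)$ and $\beta=(r+\log k)/k$. For each $t<T$, there is a partition of $\mathcal Z^t$ into at most $k2^r+1$ cells with $\delta_t\le20\beta$.

*Proof.* Draw $u'$ from the posterior of $u$ given $F$, conditionally independently of $u$. The triple $(u,u',F)$ has law
$$P(u)P(u')\,P_u^{\otimes k}(F)\,P_{u'}^{\otimes k}(F)\,/\,\bar P(F).$$
The pair $(u',F)$ has the same law as $(u,F)$. So, except with probability $2/k$,
$$\bar P(F)\ge2^{-r}\sqrt{P_u^{\otimes k}(F)\,P_{u'}^{\otimes k}(F)} .$$
Summing over $F$ shows that every set $E$ of histories satisfies
$$P(E)\le\frac2k+2^r\sum_{u\in E}P(u)\sum_{u'}P(u')\big(1-d(P_u,P_{u'})^2\big)^k .$$

Let the *ball* of $u$ be $\{u':d(P_u,P_{u'})^2\le\beta\}$. Let $E$ consist of the histories whose ball has mass below $2^{-r}/k$. For $u\in E$, the inner sum is at most $2^{-r}/k+e^{-k\beta}\le2^{1-r}/k$. Hence $P(E)\le4/k$.

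Choose a maximal family of disjoint balls with centers outside $E$. It has at most $k2^r$ members. Every history outside $E$ is within distance $2\sqrt\beta$ of a center, and we assign it to that center. Use $E$ as one further cell, and place null histories arbitrarily. Then $\delta_t\le16\beta+4/k\le20\beta$. ∎

**Part (b).** Let $G$ attain $R_k^\delta(P)$. Lemma 5 and Theorem 3, applied to $G$, give a model $Q$ with at most $r+\log(4k)$ bits and $d(G,Q)^2\le40T\beta$. The triangle inequality finishes the proof. ∎

**Part (c).** On each aligned block $J$, use the partition of $\mathcal Z^{|J|}$ from Lemma 5, with null cells merged into others. Draw a representative from each cell as in B.1, independently for every block. Let the replacement map send a block to the representative of its cell.

Averaged over the representatives, each replacement is a Markov kernel on sequences. By exchangeability, $(z_J,z_{J^c})$ has the law of a history of length $|J|$ and its future. Applied to $P$, one replacement therefore produces a block $u'$ whose complement has law $P_u$ instead of $P_{u'}$. It moves $P$ in total variation by at most
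$$\sqrt2\;\mathbb E\,d(P_u,P_{u'})\le\sqrt{40\beta}.$$
Markov kernels contract total variation. So every $z^{(i)}$ has law within $2T\sqrt{40\beta}$ of $P$.

Take $g=g^{\rm Bayes}$, extended arbitrarily to null histories. The sequence $z^{(i(s))}$ agrees with $z$ from step $s$ onward. Thus the loss of $\tilde g$ at step $s$ is the loss of $g^{\rm Bayes}$ on $z^{(i(s))}$. Losses lie in $[0,4]$, so the expected regret is at most
$$8T^2\sqrt{40\beta}\le51\,T^2\sqrt\beta .$$
Fix representatives that achieve this bound. Each code needs at most $r+\log(4k)$ bits, and Lemma 4 implements the predictor. ∎
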